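# Ghost Exponents and Logarithmic Rates in Non-Linear Wavelet Regression over All Scales for Operator Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Frecon, Didier, Pustelnik and Abry identify Operator fractional Brownian motion (OfBm) by fitting a mixture of power laws to the log wavelet spectrum, with the same weight on every scale. Their asymptotic theory keeps the range of scales fixed, while their implementation uses all available scales. We determine the behavior of the all-scales estimator in any dimension, for generic mixing. The fit can abandon a true Hurst exponent and spend the freed component on the noise at the coarsest scales, which creates a *ghost* exponent above all the true ones. We give a necessary and sufficient condition for consistency. It fails for every rotation-invariant search space. In the bivariate inconsistent case, the estimate of the smaller exponent $h_1$ converges in law to a two-point distribution on $\{h_1,h_2\}$, and the mass at the wrong value can be arbitrarily close to one. The box $[-1,1]^2$ used for the mixing coefficients turns out to be critical: the estimator is consistent inside it, and inconsistent on an open subset of any larger centered square. Even in the consistent case, the rates in the sample size $N$ are $1/\log N$ for $h_1$ and $1/\log^2N$ for $h_2$, with a non-Gaussian limit. Suitably decaying weights restore $\sqrt N$-asymptotic normality.

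## 1 Introduction

**Mixtures of power laws.** OfBm is the Gaussian model of multivariate self-similarity [3, 7]. In the form used here, it is a linear mixture $Y=WX$ of $P$ correlated fractional Brownian motions (fBm) with Hurst exponents $h_1<\dots<h_P$. Every entry of its wavelet spectrum is a sum of power laws. For generic $W$, the largest exponent dominates all entries at coarse scales, and the other exponents appear only as a curvature of the log spectrum at fine scales.

Frecon, Didier, Pustelnik and Abry [10] estimate all parameters at once by least squares on the logarithms of these entries, and locate the global minimum by Branch & Bound. Their consistency and $\sqrt N$-normality theorems concern a fixed set of octaves. Their experiments use every octave $1\le j\le\log_2N-N_\psi-1$, where $N_\psi$ is the number of vanishing moments of the wavelet. The last octave then contains a bounded number of coefficients, yet it counts as much as the first. What does this estimator converge to?

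**Related work.** In univariate linear log-regression, it is standard to weight octaves by their numbers of coefficients [14]. Limit theorems are available for a fixed number of octaves [13], and for a growing number with decaying weights [9]. The eigenvalue-based estimators for OfBm [1, 2, 12] use a fixed number of octaves, each with a diverging number of coefficients. None of these results covers the question above, and we know of no work that does.

Least squares can fail in non-linear regression when the design carries only a finite amount of information, in which case no consistent estimator exists [15]. The situation here is different. Each fine octave is measured with vanishing error, and the fine octaves identify the model. The failure is caused by adding further, correctly specified, octaves.

**Goals, contributions and outline.** The mechanism is a competition between the two ends of the range of scales. Ignoring the fine-scale curvature has a finite deterministic cost. Fitting the coarse-scale noise brings a random gain, whose law does not depend on $N$. One component of the model cannot do both.

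Sections 2 and 3 define the model and the estimator. Section 4 treats any dimension $P\ge2$. It gives the exact condition for consistency (Theorem 4.1), shows that all exponents but one can be replaced by arbitrary ghosts (Theorem 4.2), derives the rates (Theorem 4.4), and repairs the estimator (Theorem 4.5). Section 5 gives the two-point limit law for $P=2$ and applies the results to the estimator of [10]. All proofs are in the appendices.

## 2 Operator fractional Brownian motion

### 2.1 Definitions

A parameter is $\Theta=(h_1,\dots,h_P,W,\Sigma)$. The mixing matrix $W$ has unit columns $w_1,\dots,w_P$, and $\Sigma$ is symmetric with diagonal entries $\sigma_k^2$. Put $c(t)=\Gamma(2t+1)\sin(\pi t)$. We call $\Theta$ *feasible* if $0<h_1\le\dots\le h_P<1$ and the matrix $\big(c(\frac{h_k+h_l}2)\Sigma_{kl}\big)_{k,l}$ is positive definite. There is then a centered Gaussian process $X$ with [3]

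$$\mathbb E X_k(s)X_l(t)=\tfrac12\Sigma_{kl}\big(|s|^{h_k+h_l}+|t|^{h_k+h_l}-|t-s|^{h_k+h_l}\big).$$

For invertible $W$, the process $Y=WX$ is a time-reversible OfBm.

### 2.2 Search space

Fix $\sigma_{\max}>0$ and a compact set $\mathcal W$ of matrices with unit columns. The search space $\mathcal Q$ is the closure of the set of feasible $\Theta$ with $W\in\mathcal W$ and $\max_k\sigma_k\le\sigma_{\max}$. It is compact.

We write $\Theta'\sim\Theta$ if the exponents agree and $W'=T_1WT_2$, $\Sigma'=T_2\Sigma T_2$ for some diagonal sign matrices $T_1,T_2$. The criterion below cannot distinguish such parameters. Accordingly, $\operatorname{dist}(\Theta,\Theta_0)$ denotes the Euclidean distance from $\Theta$ to the equivalence class of $\Theta_0$, and consistency refers to this distance.

## 3 Wavelet analysis and non-linear regression

### 3.1 Wavelet spectrum

Let $\psi$ be an orthonormal Daubechies wavelet with $N_\psi\ge2$. It has compact support and belongs to the Sobolev space $H^s$ for every $s<1$ [5, 8]. Set $\psi_{j,k}(t)=2^{-j/2}\psi(2^{-j}t-k)$ and, as in [10], $D(j,k)=\int\psi_{j,k}(t)Y(t)\,dt$. The wavelet spectrum is [1, 10]

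$$E(2^j,\Theta)=\mathbb E D(j,k)D(j,k)^\top=2^j\,W\operatorname{diag}(2^{jh_k})\,G\,\operatorname{diag}(2^{jh_k})W^\top,\tag{1}$$

where

$$G_{kl}=\eta_{\frac{h_k+h_l}2}\Sigma_{kl},\qquad \eta_t=c(t)I(t),\qquad I(t)=\frac1{2\pi}\int|\widehat\psi(x)|^2|x|^{-2t-1}dx .$$

The function $I$ is positive and continuous on $[0,1]$. Hence $G$ is continuous and positive semidefinite on $\mathcal Q$. It is positive definite at feasible points.

### 3.2 The estimator

Let $N$ be a power of two, $K_j=N2^{-j}$, and $S(2^j)=K_j^{-1}\sum_{k=1}^{K_j}D(j,k)D(j,k)^\top$. We use the octaves $1\le j\le J$, where $J=J(N)\to\infty$. We write $K=K_J\ge1$ for the number of coefficients at the last one. The estimator $\widehat\Theta_N$ is any measurable minimizer over $\mathcal Q$ of

$$C_N(\Theta)=\sum_{j=1}^J\sum_{a\le b}\big(\log|S_{ab}(2^j)|-\log|E_{ab}(2^j,\Theta)|\big)^2\in[0,\infty].\tag{2}$$

We use natural logarithms, which does not change the minimizers. The *all-scales* regime is the one in which $K$ is fixed.

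Let $\Theta_0$ be the true parameter. Write $h=h_P^0$ for its largest exponent, $v$ for the last column of $W_0$, and $g_0=\eta_h(\sigma_P^0)^2$. We assume throughout:

**(A1)** $\Theta_0\in\mathcal Q$ is feasible, its exponents are distinct, $W_0$ is invertible, and $\max_k\sigma_k^0<\sigma_{\max}$.

**(A2)** The vector $v$ has no zero entry, and $E_{ab}(2^j,\Theta_0)\neq0$ for all $a,b$ and all $j\ge1$.

Assumption (A2) excludes a Lebesgue null set. Its first part says that the dominant source is present in every channel. Its second part is condition iii) of [10], imposed at all octaves.

### 3.3 The two ends of the spectrum

We divide out the dominant power law:

$$F_{ab}(j,\Theta)=\frac{E_{ab}(2^j,\Theta)}{g_0v_av_b2^{j(2h+1)}},\qquad \widehat F_{ab}(j)=\frac{S_{ab}(2^j)}{g_0v_av_b2^{j(2h+1)}}.$$

Let $m=P(P+1)/2$. Define vectors of $\mathbb R^m$ by $f(j,\Theta)=(\log|F_{ab}(j,\Theta)|)_{a\le b}$, $y(j)=(\log|\widehat F_{ab}(j)|)_{a\le b}$ and $\mathbf 1=(1,\dots,1)$. Then $C_N(\Theta)=\sum_{j\le J}|y(j)-f(j,\Theta)|^2$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $\ell^2$ norms of sequences.

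The fine end is described by $d(j)=f(j,\Theta_0)$, $j\ge1$. All entries of $F(j,\Theta_0)$ tend to $1$ geometrically, so $\|d\|<\infty$. Also $\|d\|>0$, because $F(j,\Theta_0)$ is positive definite.

The coarse end is described by the dominant source alone. For integers $j\le J$, put

$$V_j=\frac1{K_j}\sum_{k=1}^{K_j}\frac{\langle X_P,\psi_{j,k}\rangle^2}{g_02^{j(2h+1)}},\qquad \xi^N=(\log V_{J-i})_{i\ge0},\qquad \zeta_N=\sum_{i\ge0}\xi_i^N .$$

Lemma A.1 shows that

$$y(j)=d(j)+\xi^N_{J-j}\mathbf 1+r_N(j),\qquad 1\le j\le J,\tag{3}$$

with a negligible remainder $r_N$. For fixed $K$, self-similarity implies that the law of $(\xi^N,\zeta_N)$ does not depend on $N$. We denote by $(\xi,\zeta)$ a pair with this law, which depends only on $h$, $K$ and $\psi$.

## 4 Asymptotic theory in the multivariate setting

### 4.1 Consistency and ghost exponents

Consistency depends on whether the search space can reproduce the dominant power law without using its last component. This is the *redundancy condition*

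**(RC)** There are $W\in\mathcal W$, $t\in[-\sigma_{\max},\sigma_{\max}]^{P-1}$ and a diagonal sign matrix $T$ such that $\sum_{k<P}t_kw_k=\sigma_P^0\,Tv$.

For fixed $K$, we call a sequence of events indexed by $J$ *persistent* if its probabilities have a positive lower limit and, almost surely, it occurs for a set of $J$ of positive lower density.

**Theorem 4.1.** *Assume (A1), (A2) and $J\to\infty$, and let $\varepsilon>0$.*

*(i) With probability tending to one, either $\operatorname{dist}(\widehat\Theta_N,\Theta_0)<\varepsilon$, or else $\widehat h_P>h$ and $|\widehat h_k-h|<\varepsilon$ for some $k<P$.*

*(ii) The estimator $\widehat\Theta_N$ is consistent if and only if $K\to\infty$ or (RC) fails.*

*(iii) Let $K$ be fixed. The event $\{\operatorname{dist}(\widehat\Theta_N,\Theta_0)<\varepsilon\}$ is persistent. Under (RC), so is $\{\widehat h_P>h+\varepsilon_0\}$ for some $\varepsilon_0>0$.*

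If the mixing is unrestricted, the smallest estimated exponent can approach the largest true one, while the others take any prescribed larger values.

**Theorem 4.2.** *Assume (A1) and (A2). Let $K$ be fixed, and let $\mathcal W$ consist of all matrices with unit columns. For any $h=\bar h_1<\bar h_2<\dots<\bar h_P<1$ and any $\varepsilon>0$, the event $\{\max_k|\widehat h_k-\bar h_k|<\varepsilon\}$ is persistent.*

**Remark 4.3.** Condition (RC) holds whenever $\mathcal W$ is invariant under rotations of the channels, since $w_1$ can then be rotated onto $v$. An example is the orthogonal group. Thus the inconsistency is not caused by ill-conditioned mixing matrices. It concerns the global minimum of (2), so more accurate optimization does not remove it.

### 4.2 Rates of convergence

For the rates we add:

**(A3)** The set $\mathcal W$ is a neighborhood of $W_0$ among matrices with unit columns.

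Near $\Theta_0$, define

$$\tau=2\log2\,(h_P-h),\qquad \alpha_a=\log\frac{W_{aP}\sqrt{G_{PP}}}{v_a\sqrt{g_0}},$$

$$\Delta_k=h_P-h_k,\qquad R_{ak}=\frac{W_{ak}\sqrt{G_{kk}}}{W_{aP}\sqrt{G_{PP}}},\qquad \kappa_{kl}=\frac{G_{kl}}{\sqrt{G_{kk}G_{ll}}}.$$

Let $\nu$ collect the $\Delta_k$ and $R_{ak}$ for $k<P$, and the $\kappa_{kl}$ for $k<l$. Then $(\tau,\alpha,\nu)$ is a smooth coordinate system, in which

$$f_{ab}(j,\Theta)=\tau j+\alpha_a+\alpha_b+\chi_{ab}(j,\nu),\qquad \chi_{ab}(j,\nu)=\log\Big|\sum_{k,l}R_{ak}R_{bl}\kappa_{kl}2^{-j(\Delta_k+\Delta_l)}\Big|.\tag{4}$$

Put

$$\Lambda_j=\partial_\nu\chi(j,\nu_0),\qquad \mathcal I=\sum_{j\ge1}\Lambda_j^\top\Lambda_j,\qquad \mathbf b=\mathcal I^{-1}\sum_{j\ge1}\Lambda_j^\top\mathbf 1 .$$

The matrix $\mathcal I$ is invertible by Lemma A.2. Let $\mathcal A_N=\{\operatorname{dist}(\widehat\Theta_N,\Theta_0)<\varepsilon_1\}$, where $\varepsilon_1>0$ is fixed and sufficiently small. On this event we replace $\widehat\Theta_N$ by its equivalent nearest to $\Theta_0$.

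**Theorem 4.4.** *Assume (A1)–(A3) and $J\to\infty$. On $\mathcal A_N$,*

$$\Big(J^2(\widehat h_P-h),\ (J\widehat\alpha_a)_a,\ J(\widehat\nu-\nu_0)\Big)=\zeta_N\Big(\frac3{\log2},\ (-1)_a,\ 2\mathbf b\Big)+O_P\Big(\frac1{J\sqrt K}\Big).$$

*If $K$ is fixed, $\zeta_N$ has the law of $\zeta$, which is neither degenerate nor Gaussian. If $K\to\infty$, then $\sqrt K\zeta_N$ converges in law to a centered normal variable of variance at least $2$.*

To first order, all errors are therefore multiples of a single random variable. In the consistent cases, the overall rate is $1/(J\sqrt K)=2^{J/2}/(J\sqrt N)$. This is slower than $N^{-1/2}$ however slowly $J$ grows.

### 4.3 Weighted regression

Given a fixed sequence $\omega_j>0$, let $\widehat\Theta_N^\omega$ minimize $\sum_{j\le J}\omega_j|y(j)-f(j,\Theta)|^2$ over $\mathcal Q$.

**Theorem 4.5.** *Assume (A1), (A2) and $J\to\infty$. If $\omega_j\to0$, then $\widehat\Theta_N^\omega$ is consistent, whatever $K$ and $\mathcal W$. If moreover (A3) holds and $\sum_jj2^{j/2}\omega_j<\infty$, then $\sqrt N(\widehat\Theta_N^\omega-\Theta_0)$ converges in law to a centered normal vector, for the equivalent of $\widehat\Theta_N^\omega$ nearest to $\Theta_0$.*

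The classical univariate weights $\omega_j=2^{-j}$ [14] satisfy both conditions.

## 5 The bivariate setting

### 5.1 A two-point limit law

Let $P=2$. We use the parametrization of [10], with a box of arbitrary size $B$:

$$W(\beta,\gamma)=\begin{pmatrix}\frac1{\sqrt{1+\gamma^2}}&\frac\beta{\sqrt{1+\beta^2}}\\[1mm] \frac{-\gamma}{\sqrt{1+\gamma^2}}&\frac1{\sqrt{1+\beta^2}}\end{pmatrix},\qquad \mathcal W_B=\{W(\beta,\gamma):|\beta|,|\gamma|\le B\}.$$

By (A2), $\beta_0\ne0$. The first column equals $v$ up to entrywise signs exactly when $|\gamma|=1/|\beta_0|$. Hence

$$\text{(RC) holds for }\mathcal W_B\iff|\beta_0|\ge1/B.\tag{5}$$

Suppose that this is the case. A *profile* is a finite-valued sequence $\varphi=(\varphi(i))_{i\ge0}$ in $\mathbb R^3$ of the form

$$\varphi_{ab}(i)=\log\big|1+\kappa(r_a+r_b)\,t2^{-i\Delta}+r_ar_b\,t^22^{-2i\Delta}\big|.\tag{6}$$

Here $r_a=W_{a2}/W_{a1}$ for some $W\in\mathcal W_B$ with $|\gamma|=1/|\beta_0|$, and

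$$t\ge0,\qquad0<\Delta\le1-h,\qquad|\kappa|\le\frac{I(h+\Delta/2)}{\sqrt{I(h)I(h+\Delta)}}.\tag{7}$$

The largest gain that a ghost can draw from a noise sequence $x\in\ell^2$ is

$$\Phi(x)=\sup_\varphi\Big(3\|x\|^2-\sum_{i\ge0}|x_i\mathbf 1-\varphi(i)|^2\Big).$$

**Theorem 5.1.** *Assume (A1) and (A2). Let $K$ be fixed, $\mathcal W=\mathcal W_B$ and $|\beta_0|\ge1/B$. Put $p=\mathbb P(\Phi(\xi)>\|d\|^2)$. Then $0<p<1$ and*

$$\widehat h_1\ \xrightarrow{\ d\ }\ (1-p)\,\delta_{h_1^0}+p\,\delta_{h_2^0}.$$

*More precisely, for every small $\varepsilon>0$, the events*

$$\{\operatorname{dist}(\widehat\Theta_N,\Theta_0)<\varepsilon\}\qquad\text{and}\qquad\{|\widehat h_1-h_2^0|<\varepsilon,\ \widehat h_2>h_2^0\}$$

*have limiting probabilities $1-p$ and $p$. Almost surely, they occur for sets of $J$ of densities $1-p$ and $p$. Finally, $p\to1$ as $\sigma_1^0\to0$, with $\sigma_2^0$, the correlation, the exponents and $W_0$ held fixed.*

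### 5.2 The estimator implemented in [10]

The implementation in [10] has $B=1$ and $K=2^{N_\psi+1}$. Let $\mathbf b_\Delta$ be the component of $\mathbf b$ along $\Delta_1$.

**Corollary 5.2.** *Assume (A1) and (A2), and let $B=1$ and $K$ be fixed. The estimator is consistent if and only if $|\beta_0|<1$. If $|\beta_0|,|\gamma_0|<1$, then*

$$\Big(\log_2N\,(\widehat h_1-h_1^0),\ (\log_2N)^2(\widehat h_2-h_2^0)\Big)\xrightarrow{\ d\ }\zeta\,\Big(-2\mathbf b_\Delta,\ \frac3{\log2}\Big),$$

*and $\mathbf b_\Delta\neq0$ for Lebesgue-almost every $\Theta_0$.*

The box $[-1,1]^2$ is a real restriction of the model: by Lemma A.2, a parameter outside it is not reproduced by one inside. By (5), every enlargement to $B>1$ creates an open set of parameters at which the estimator is inconsistent. That set includes parameters that were estimated consistently before the enlargement.

**Remark 5.3.** The search space of [10] also requires a non-negative correlation, which only selects a representative for $\sim$. Its bound $\sigma_{\max}$ is computed from the data. For $P=2$, our proofs compare the minimizer only with points near $\Theta_0$ and with points whose $\sigma_k$ do not exceed $\max_k\sigma_k^0$. The statements in probability and in law therefore also hold for a random bound that converges in probability to a constant larger than $\max_k\sigma_k^0$.

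## 6 Conclusion

With equal weights on all scales, a bounded number of coarse octaves governs the errors in all parameters. They reduce the rate to a logarithmic one. When the search space can reproduce the dominant power law with a component to spare, they also make the estimator inconsistent. Decaying weights remove both effects and leave the structure of the criterion unchanged.

These results do not contradict the fixed-range asymptotics of [10] or its finite-sample experiments. We have not evaluated $p$ numerically, and it may be small when the fine-scale curvature is strong. We have not treated the case where $v$ has a zero entry, the effect of discrete sampling on the wavelet coefficients, or the limiting failure probability for $P\ge3$.

## Appendix A. Auxiliary results

Constants $C,c>0$ and $q\in(0,1)$ may change from line to line. By passing to subsequences, we may always assume that $K$ is fixed or tends to infinity. Put $e(j)=y(j)-d(j)$.

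**Lemma A.1.** *Let $J\to\infty$.*

*(a) $\mathbb E|V_j-1|^2+\mathbb E|\widehat F(j)-F(j,\Theta_0)|^2\le C/K_j$ for $1\le j\le J$. The bound on $V_j$ also holds for $j\le0$.*

*(b) There is $B_N=O_P(1)$ such that $|\log V_j|\le B_N|V_j-1|$ and $|e(j)|\le B_N|\widehat F(j)-F(j,\Theta_0)|$ for all these $j$. In particular, $\sum_i(1+i)|\xi_i^N|=O_P(K^{-1/2})$.*

*(c) In (3), $\sum_j|r_N(j)|=O_P(K^{-1/2}2^{-cJ})$. For fixed $K$, almost surely, $\|r_N\|\to0$ along every subsequence on which $\|\xi^N\|$ is bounded.*

*Proof.* Let $\widehat G_{kl}(j)$ be the sample wavelet spectrum of $X$ divided by $2^{j(h_k^0+h_l^0+1)}$. Its mean is $G_{kl}(\Theta_0)$, and $\widehat G_{PP}(j)=g_0V_j$. The covariances of the normalized coefficients within an octave do not depend on $j$, and they are square summable by [1, Proposition 3.2]. Isserlis' formula gives $\operatorname{Var}\widehat G_{kl}(j)\le C/K_j$. Since

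$$\widehat F_{ab}(j)=\frac1{g_0v_av_b}\sum_{k,l}(W_0)_{ak}(W_0)_{bl}\,2^{j(h_k^0+h_l^0-2h)}\,\widehat G_{kl}(j),$$

part (a) follows.

By (a), $\mathbb E\sum_{j\le J}|V_j-1|\le CK^{-1/2}$. If $K\to\infty$, then $\inf_jV_j\to1$ in probability. If $K$ is fixed, $\inf_jV_j$ has a fixed law and is almost surely positive. In both cases $\sup_jV_j^{-1}=O_P(1)$.

In $\Upsilon(j)=\widehat F(j)-V_jF(j,\Theta_0)$, the term $k=l=P$ cancels. Hence

$$\mathbb E\sum_{j=1}^J|\Upsilon(j)|\le C\sum_{j=1}^J2^{-j(h-h^0_{P-1})}K_j^{-1/2}\le CK^{-1/2}2^{-cJ}.$$

For fixed $K$ this bound is summable in $J$, so $\sum_j|\Upsilon(j)|\to0$ almost surely. By (A2), $|F_{ab}(j,\Theta_0)|$ is bounded away from zero. Parts (b) and (c) now follow from

$$e_{ab}(j)=\log\Big|V_j+\frac{\Upsilon_{ab}(j)}{F_{ab}(j,\Theta_0)}\Big|,\qquad r_{N,ab}(j)=\log\Big|1+\frac{\Upsilon_{ab}(j)}{V_jF_{ab}(j,\Theta_0)}\Big|.\qquad\square$$

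We also use [1, Theorem 3.1]: for a fixed finite set of octaves, the variables $\sqrt{K_j}\,(S(2^j)-E(2^j,\Theta_0))$ are jointly asymptotically centered normal, with covariance equal to the limit of their covariances. This applies to $X$ as well as to $Y$.

**Lemma A.2.** *If $\Theta\in\mathcal Q$ and $f(j,\Theta)=d(j)$ for all $j\ge1$, then $\Theta\sim\Theta_0$. Moreover, no non-zero tangent vector at $\Theta_0$ is annihilated by the derivatives of all the $f(j,\cdot)$, $j\ge1$.*

*Proof.* Each $E_{ab}(2^t,\Theta)$ is a real exponential sum in $t$, and a non-zero such sum has finitely many real zeros. Hence $E_{ab}(\cdot,\Theta)=s_{ab}E_{ab}(\cdot,\Theta_0)$ with constant signs $s_{ab}$. The matrix $(s_{ab})=\lim_jF(j,\Theta)$ is positive semidefinite. It is thus a Gram matrix of parallel unit vectors, so $s_{ab}=s_as_b$. After changing the signs of rows of $W$, the two spectra agree for all real $t$. In particular, $W$ and $G$ are invertible.

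Let $u^\top$ be row $k$ of $W^{-1}$. Then $u^\top E(2^t,\Theta)u=G_{kk}2^{t(2h_k+1)}$. Let $l_-$ and $l_+$ be the smallest and largest indices in the support of $W_0^\top u$. Computed from $\Theta_0$, the same quantity has exact order $2^{t(2h^0_{l_\pm}+1)}$ as $t\to\pm\infty$. Therefore $l_-=l_+$ and $h_k=h^0_{l_+}$. So the invertible matrix $W^{-1}W_0$ has one non-zero entry in each row. The ordering of the exponents makes it diagonal, and the unit columns make it a sign matrix. This gives $\Theta\sim\Theta_0$.

For the second claim, let $H=\operatorname{diag}(h_k)$ and suppose that the variation $(\dot H,\dot W,\dot G)$ of $\Theta_0$ leaves every $E(2^j,\cdot)$ unchanged to first order. Write $W_0^{-1}\dot W=\sum_\mu\Omega_\mu$, where $\Omega_\mu$ retains the entries $(k,l)$ with $h_l^0-h_k^0=\mu$. Differentiating (1) gives

$$\sum_\mu2^{j\mu}(\Omega_\mu G+G\Omega_\mu^\top)+\dot G+j\log2\,(\dot HG+G\dot H)=0,\qquad j\ge1.$$

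The sequences $2^{j\mu}$ and $j$ are linearly independent. The diagonal of the last term gives $\dot H=0$. For $\mu\neq0$, the matrix $G^{-1/2}\Omega_\mu G^{1/2}$ is skew-symmetric. It is also nilpotent, since $\Omega_\mu$ is strictly triangular, so it vanishes. Thus $W_0^{-1}\dot W$ is diagonal, and the unit columns force $\dot W=0$. Finally $\dot G=0$. $\square$

**Lemma A.3.** *If $J\to\infty$ and $\sum_{j\le J}\omega_j/K_j\to0$, then $\widehat\Theta_N^\omega$ is consistent.*

*Proof.* By Lemma A.1(a) and (b), the weighted criterion at $\Theta_0$ tends to zero in probability. So does its minimum. Hence $f(j,\widehat\Theta_N^\omega)\to d(j)$ in probability for each $j$. Compactness of $\mathcal Q$ and Lemma A.2 give the claim. $\square$

The next lemma uses the Cameron–Martin theorem [4] and the idea of fibering a Gaussian measure along lines [6].

**Lemma A.4.** *Let $K$ be fixed.*

*(a) The sequence $(\xi^{K2^J})_{J\ge1}$ is stationary and ergodic in $\ell^2$.*

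*(b) The law of $\xi$ gives positive mass to every non-empty open subset of $\ell^2$.*

*(c) If $\Psi:\ell^2\to\mathbb R$ is convex and continuous and $s>\Psi(0)$, then $\mathbb P(\Psi(\xi)=s)=0$.*

*Proof.* The variable $\xi^{K2^J}$ is a fixed measurable function of $2^{-Jh}X_P(2^J\cdot)$. This dilation preserves the law of $X_P$. It is mixing because $X_P$ is Gaussian and $\operatorname{Cov}(X_P(s),2^{-Jh}X_P(2^Jt))\to0$. This proves (a).

Give $\mathbb R^{K2^i}$ the root-mean-square norm $|\cdot|_i$, and let $\mathcal H$ be the Hilbert space of arrays $z=(z_i)_{i\ge0}$ with $\sum_i|z_i|_i^2<\infty$. For a function $u$, put

$$z(u)_{i,k}=\eta_h^{-1/2}2^{i(h+1/2)}\langle u,\psi_{-i,k}\rangle,\qquad1\le k\le K2^i.$$

Then $\xi$ has the law of $\Xi(Z)=(\log|Z_i|_i^2)_{i\ge0}$, where $Z$ is the array of a standard fBm of index $h$. Since $\psi$ has compact support and zero mean,

$$\sum_k\langle u,\psi_{-i,k}\rangle^2\le C2^i\iint_{|s-t|\le C2^{-i}}|u(s)-u(t)|^2\,ds\,dt .$$

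Multiplying by $2^{2ih}$ and summing gives $\|z(u)\|_{\mathcal H}\le C\|u\|_{H^h}$. By orthonormality, every finitely supported array equals $z(u)$ for a finite wavelet sum $u\in H^h$. Consequently, $\{z(u):u\in C_c^\infty\}$ contains a countable dense subset $\mathcal D$ of $\mathcal H$. For $u\in C_c^\infty$, the function $u-u(0)$ lies in the Cameron–Martin space of fBm, because $\int|\widehat u(x)|^2|x|^{2h+1}dx<\infty$. So $Z+tz$ and $Z$ have equivalent laws for all $z\in\mathcal D$ and $t\in\mathbb R$.

Let $\mathcal Z$ be the set of arrays $Z$ with $\Xi(Z)\in\ell^2$. It has probability one. For $Z\in\mathcal Z$, the norms $|Z_i|_i$ are bounded above and away from zero. The map $z\mapsto\Xi(Z+z)$, from a neighborhood of $0$ in $\mathcal H$ to $\ell^2$, is therefore differentiable at $0$. Its derivative $\Xi'(Z)z=(2\langle Z_i,z_i\rangle_i/|Z_i|_i^2)_i$ is onto.

To prove (b), fix $x\in\ell^2$ and $\varepsilon>0$. For $Z\in\mathcal Z$, the array $z_i=(e^{(x_i-\Xi(Z)_i)/2}-1)Z_i$ lies in $\mathcal H$, and $\Xi(Z+z)=x$. By continuity, $\|\Xi(Z+z')-x\|<\varepsilon$ for some $z'\in\mathcal D$. As $\mathcal D$ is countable, a single $z'$ works with positive probability. Equivalence of laws gives (b).

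To prove (c), let $A=\{Z\in\mathcal Z:\Psi(\Xi(Z))=s\}$. For $Z\in A$, the function $\Psi$ has a subgradient $x'$ at $\Xi(Z)$, and $x'\neq0$ because $s>\Psi(0)$. Choose $z\in\mathcal D$ with $\langle x',\Xi'(Z)z\rangle>0$. Then $Z+tz\notin A$ for all small $t>0$. Hence $A$ is the countable union of the Borel sets

$$A_{z,n}=\Big\{Z\in A:\int_0^{1/n}1_A(Z+tz)\,dt=0\Big\},\qquad z\in\mathcal D,\ n\ge1.$$

By the Lebesgue density theorem, every line parallel to $z$ meets $A_{z,n}$ in a null set. By Fubini's theorem, $\mathbb P(Z+tz\in A_{z,n})=0$ for some $t$. Equivalence of laws gives $\mathbb P(Z\in A_{z,n})=0$. $\square$

## Appendix B. Proofs of Theorems 4.1 and 4.2

The argument separates the part of the fit that stays at the fine end from the part that escapes to the coarse end, in the spirit of concentration-compactness [11].

### B.1 Splitting the fitted spectrum

**Lemma B.1.** *Let $u_n(j)=\sum_{k=1}^Pc_{k,n}\lambda_{k,n}^j$, with coefficients in a fixed Euclidean space and real ratios $\lambda_{k,n}\to\lambda_k>0$. Suppose that $J_n\to\infty$ and that $u_n(j)$ is bounded uniformly in $n$ and $1\le j\le J_n$. Write $u_n=u_n^-+u_n^0+u_n^+$, grouping the terms with $\lambda_k<1$, $\lambda_k=1$ and $\lambda_k>1$. Then, for large $n$ and $1\le j\le J_n$,*

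$$|u_n^-(j)|\le Cq^j,\qquad|u_n^+(j)|\le Cq^{J_n-j},\qquad|u_n^0(j)|\le C,$$

*and $\max_{1\le j<J_n}|u_n^0(j+1)-u_n^0(j)|\to0$.*

*Proof.* Let $p_n(z)=\prod_{\lambda_k<1}(z-\lambda_{k,n})$, and let $\tilde p_n$ be the product over the other indices. The limits of these polynomials are coprime. Hence $a_np_n+b_n\tilde p_n=1$ for large $n$, with polynomials $a_n,b_n$ of bounded degrees and bounded coefficients. If $\mathsf S$ denotes the shift in $j$, then $u_n^-=(b_n\tilde p_n)(\mathsf S)u_n$. So the first $P$ values of $u_n^-$ are bounded.

The sequence $u_n^-$ solves the recurrence $p_n(\mathsf S)u_n^-=0$. The companion matrices converge to a matrix of spectral radius less than one, so their $j$-th powers are $O(q^j)$ uniformly for large $n$. This gives the first bound. Reversing $j$ gives the second, and the third follows.

Finally, take any $1\le j_n<J_n$. Along a subsequence, $u_n^0(j_n+\cdot)$ converges pointwise on a half-line of integers containing $0$ and $1$. The limit is bounded and is annihilated by $(\mathsf S-1)^P$. It is thus a bounded polynomial, hence constant. $\square$

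No bound on the $c_{k,n}$ is required, so the lemma allows cancellation between nearly equal exponents. We apply it to

$$M(j,\Theta)=g_0^{-1/2}\operatorname{diag}(v)^{-1}W\operatorname{diag}(2^{j(h_k-h)})\,G^{1/2},\qquad F=MM^\top,\qquad|M|^2=\operatorname{tr}F.$$

**Lemma B.2.** *Let $J_n\to\infty$ and $\Theta_n\to\Theta^*$ in $\mathcal Q$, with $\sum_{j=1}^{J_n}|f(j,\Theta_n)|^2$ bounded. Split $M_n=M(\cdot,\Theta_n)$ as in Lemma B.1. Then*

$$\big|(M_n^0(j)M_n^0(j)^\top)_{ab}\big|\to1\quad\text{uniformly in }1\le j\le J_n.\tag{8}$$

*In particular, $h_k^*=h$ for some $k$. If $h_P^*=h$, then $f(J_n-i,\Theta_n)\to0$ for every $i\ge0$. If $h_P^*>h$, then (RC) holds.*

*Proof.* The diagonal entries of $F$ are bounded, so Lemma B.1 applies. Take $j_n$ such that $M_n^0(j_n)\to M_\infty$ along a subsequence. Assume $j_n\le J_n/2$, the other case being symmetric. For every $i\ge0$, Lemma B.1 gives $\limsup_n|M_n(j_n+i)-M_\infty|\le Cq^i$. If an entry of $M_\infty M_\infty^\top$ had modulus different from one, we would have $\liminf_n|f(j_n+i,\Theta_n)|\ge c$ for all large $i$. This contradicts the $\ell^2$ bound, and (8) follows.

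If $h_P^*=h$, then $M_n^+=0$ and $M_n^-(J_n-i)\to0$. So (8) gives $f(J_n-i,\Theta_n)\to0$.

Let $h_P^*>h$, and put $\mathcal K=\{k:h_k^*=h\}\subset\{1,\dots,P-1\}$. The limit of $M_n^0(1)M_n^0(1)^\top$ is positive semidefinite with entries $\pm1$, so it has the form $(s_as_b)$. Since $G^*_{\mathcal{KK}}=\eta_h\Sigma^*_{\mathcal{KK}}$, this means that

$$W^*_{\mathcal K}\Sigma^*_{\mathcal{KK}}(W^*_{\mathcal K})^\top=(\sigma_P^0)^2\,Tv\,(Tv)^\top,\qquad T=\operatorname{diag}(s_a).$$

Factor $\Sigma^*_{\mathcal{KK}}=LL^\top$. Then $W^*_{\mathcal K}L=\sigma_P^0\,Tv\,u^\top$ for a unit vector $u$. The vector $t=Lu$, extended by zeros, satisfies (RC). $\square$

### B.2 Reduction to deterministic data

Fix $x\in\ell^2$. Consider deterministic data $y_n(j)=d(j)+x_{J_n-j}\mathbf 1+r_n(j)$, $1\le j\le J_n$, with $J_n\to\infty$ and $\|r_n\|\to0$. Let $C_n$ be the corresponding criterion. An *$x$-limit* is a limit $\Theta^*$ of minimizers $\Theta_n$ of such criteria. By a diagonal argument, the set of $x$-limits is compact.

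We have $C_n(\Theta_0)\to m\|x\|^2$, so Lemma B.2 applies to the minimizers. Fatou's lemma, applied at both ends, gives

$$\liminf_nC_n(\Theta_n)\ge\sum_{j\ge1}|d(j)-f(j,\Theta^*)|^2+\sum_{i\ge0}\liminf_n|x_i\mathbf 1-f(J_n-i,\Theta_n)|^2.\tag{9}$$

If $h_P^*=h$, the second sum equals $m\|x\|^2$, so the first must vanish. By Lemmas A.2 and B.2, every $x$-limit is therefore of one of two types:

- *Regular:* $\Theta^*\sim\Theta_0$, and $C_n(\Theta_n)\to m\|x\|^2$.
- *Ghost:* $h_P^*>h$, $h_k^*=h$ for some $k<P$, and (RC) holds.

For upper bounds, suppose that $\Theta_n'\in\mathcal Q$ satisfies $f(J_n-i,\Theta_n')=\varphi(i)$ for $0\le i<J_n$, with a fixed square summable $\varphi$. The inner product of $d$ with a reflected and translated $\ell^2$ sequence tends to zero. Hence

$$C_n(\Theta_n')\to\|d\|^2+\sum_{i\ge0}|x_i\mathbf 1-\varphi(i)|^2.\tag{10}$$

**Lemma B.3.** *Let $K$ be fixed and let $U\subset\mathcal Q$ be relatively open. Let $O_U$ be the set of $x$ all of whose $x$-limits lie in $U$. Then $O_U$ is open. Both $\liminf\mathbb P(\widehat\Theta_N\in U)$ and, almost surely, the lower density of $\{J:\widehat\Theta_N\in U\}$ are at least $\mathbb P(\xi\in O_U)$. In particular, $\{\widehat\Theta_N\in U\}$ is persistent if $O_U\neq\emptyset$.*

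*Proof.* Let $x\in O_U$. There are $\varepsilon_x>0$ and $J_x$ such that all minimizers lie in $U$ whenever $J\ge J_x$ and $\|r\|\le2\varepsilon_x$. Otherwise, compactness would produce an $x$-limit outside $U$. It follows that the open ball of radius $\varepsilon_x$ about $x$ lies in $O_U$.

Let $O'$ be a finite union of such balls. By (3), $\widehat\Theta_N\in U$ as soon as $\xi^N\in O'$, $J$ is large and $\|r_N\|$ is small. Lemma A.1(c), Lemma A.4(a) and Birkhoff's theorem give both lower bounds with $O'$ in place of $O_U$. Countably many of the balls cover $O_U$, so we may let $O'$ increase to $O_U$. The last claim follows from Lemma A.4(b). $\square$

### B.3 Proof of Theorem 4.1

If $K\to\infty$, Lemma A.3 with $\omega_j=1$ gives consistency. Let $K$ be fixed.

The alternative in (i) defines an open set that contains all $x$-limits, for all $x$. Lemma B.3 gives (i). If (RC) fails, all $x$-limits are regular, and Lemma B.3 gives consistency. For $x=0$, (9) shows that every $x$-limit is regular, which proves the first claim of (iii).

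Now let $W,t,T$ satisfy (RC). Fix $0<\Delta<1-h$ and a small $\epsilon>0$. Define $\Theta_n'$ by this matrix $W$, the exponents $(h,\dots,h,h+\Delta)$, and

$$\Sigma=tt^\top\oplus\big(\epsilon\,g_0\,2^{-2J_n\Delta}/\eta_{h+\Delta}\big).$$

For large $n$ this point is in $\mathcal Q$, since it becomes feasible when $tt^\top$ is replaced by $(1-s)tt^\top+s\sigma_{\max}^2\mathrm{Id}$, $0<s<1$. With $r_a=W_{aP}/(Tv)_a$, we get

$$f_{ab}(J_n-i,\Theta_n')=\varphi_{ab}(i):=\log\big(1+\epsilon r_ar_b2^{-2i\Delta}\big).$$

Since $\sum_{a\le b}r_ar_b=\frac12\big((\sum_ar_a)^2+\sum_ar_a^2\big)>0$, we have $\langle\varphi(0),\mathbf 1\rangle>0$ for small $\epsilon$.

Take $x=(x_0,0,0,\dots)$ with $2x_0\langle\varphi(0),\mathbf 1\rangle>\|\varphi\|^2+\|d\|^2$. By (10), $\limsup_n\min C_n<m\|x\|^2$, so every $x$-limit is a ghost. By compactness, they all satisfy $h_P^*>h+\varepsilon_0$ for some $\varepsilon_0>0$. Lemma B.3 completes (iii).

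Finally, if $K\not\to\infty$, then $K$ is constant along a subsequence. So (iii) gives the necessity in (ii). $\square$

### B.4 Proof of Theorem 4.2

Put $\delta_k=\bar h_k-h$, so that $\delta_1=0$. For an integer $L$, set $A_1=1$ and define $A_k$ recursively by requiring $A_k2^{-2i\delta_k}=A_{k-1}2^{-2i\delta_{k-1}}$ at $i=(P-k+1)L$. Let

$$x_i^L=\log\sum_{k=1}^PA_k2^{-2i\delta_k}.$$

Then $x^L\in\ell^2$. The $k$-th term of the sum is the largest on the window $(P-k)L\le i\le(P-k+1)L$.

Take the exponents $\bar h_k$, the matrix $W=(v,\dots,v)$, and a diagonal $G$ with $G_{kk}=g_0A_k2^{-2J_n\delta_k}$. For large $n$ this point is in $\mathcal Q$, and it has $f(J_n-i,\cdot)=x_i^L\mathbf 1$. By (10), the data associated with $x^L$ satisfy $\limsup_n\min C_n\le\|d\|^2$. This bound does not depend on $L$.

Let $U=\{\max_k|h_k-\bar h_k|<\varepsilon\}$, and suppose that $x^L\notin O_U$ for every $L$. We can then choose $J^L>PL$ and $\Theta^L\in\mathcal Q$ with

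$$\max_k|h_k^L-\bar h_k|\ge\varepsilon/2,\qquad\sum_{i=0}^{PL}|x_i^L\mathbf 1-f(J^L-i,\Theta^L)|^2\le\|d\|^2+1 .$$

Pass to a subsequence along which $\Theta^L$ converges. On the $k$-th window, the sequence

$$i\mapsto A_k^{-1/2}2^{i\delta_k}M(J^L-i,\Theta^L)$$

has norm bounded above and away from zero, uniformly in $L$. It is a sum of $P$ geometric sequences with ratios $2^{\bar h_k-h_l^L}$. If none of these ratios tended to one, Lemma B.1 would make its value at the middle of the window tend to zero.

Thus each of the $P$ distinct numbers $\bar h_k$ is a limiting exponent of $\Theta^L$. By the ordering, $h_k^L\to\bar h_k$ for all $k$, a contradiction. Hence $O_U\neq\emptyset$, and Lemma B.3 applies. $\square$

## Appendix C. Proof of Theorem 4.4

**Expansion.** By (A2), $\chi(j,\nu)$ and its first two derivatives in $\nu$ are $O(q^j)$, uniformly near $\nu_0$. Let $\mathcal L$ be the space of sequences $(\tau j+\alpha_a+\alpha_b)_{a\le b}$ on $1\le j\le J$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. With $(j/J)\mathbf 1$ as the basis vector for the slope, the basis vectors of $\mathcal L$ are uniformly bounded, and their Gram matrix divided by $J$ has a positive definite limit. Hence, for any sequence $u$,

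$$\max_j|\Pi u(j)|\le\frac CJ\sum_j|u(j)|.\tag{11}$$

We work on $\mathcal A_N$, where $\widehat\Theta_N$ is an interior minimizer. Let $\ell\in\mathcal L$ be the fitted linear part in (4). Put $\delta=\widehat\nu-\nu_0$ and $u(j)=\chi(j,\widehat\nu)-\chi(j,\nu_0)$. The normal equations are

$$\ell=\Pi(e-u),\qquad\sum_j\partial_\nu\chi(j,\widehat\nu)^\top u(j)=\sum_j\partial_\nu\chi(j,\widehat\nu)^\top\big(e(j)-\ell(j)\big).\tag{12}$$

Lemma A.1 gives $\sum_j|e(j)|=O_P(K^{-1/2})$ and $\sum_jq^j|e(j)|=O_P(K^{-1/2}2^{-cJ})$. By (11),

$$\max_j|\ell(j)|\le O_P(K^{-1/2}J^{-1})+C|\delta|/J .$$

The left side of the second equation in (12) is $(\mathcal I+O(|\delta|)+O(q^J))\delta$. For small $\varepsilon_1$ and large $J$, we conclude that $\delta=O_P(K^{-1/2}J^{-1})$. So $\Pi u$ is uniformly $O_P(K^{-1/2}J^{-2})$, and the same holds for $\Pi r_N$.

The projection of a scalar sequence times $\mathbf 1$ is its least squares line times $\mathbf 1$, because the residual is then orthogonal to $\mathcal L$. The least squares line of a unit mass at $J-i$ is

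$$\frac1J+\frac{12\,(j-\frac{J+1}2)(J-i-\frac{J+1}2)}{J(J^2-1)}=\frac1J\Big(\frac{6j}J-2\Big)+O\Big(\frac{1+i}{J^2}\Big).$$

By (3) and Lemma A.1(b), uniformly in $j$,

$$\ell(j)=\frac{\zeta_N}J\Big(\frac{6j}J-2\Big)\mathbf 1+O_P(K^{-1/2}J^{-2}).$$

Evaluating at $j=1$ and $j=J$ gives the expansions of $\widehat h_P$ and $\widehat\alpha$. Substitution in (12) gives

$$\mathcal I\delta=\frac{2\zeta_N}J\sum_{j\ge1}\Lambda_j^\top\mathbf 1+O_P(K^{-1/2}J^{-2}),$$

which is the expansion of $\widehat\nu$.

**Fixed $K$.** Put $\zeta'=\zeta-\xi_0$. For $s>0$ and $n\ge1$,

$$e^{s\zeta'}\le\prod_{i=1}^ne^{s\xi_i}\cdot\exp\Big(s\sum_{i>n}(e^{\xi_i}-1)\Big).$$

Each $e^{\xi_i}$ is a Gaussian quadratic form, so the product has moments of all orders. The last sum lies in the second Wiener chaos, and its variance tends to zero as $n\to\infty$. It therefore has a finite exponential moment of order $2s$ for large $n$. Hence $\mathbb Ee^{s\zeta'}<\infty$ for all $s>0$.

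If $\zeta$ were Gaussian or constant, the Cauchy–Schwarz inequality would give $\mathbb Ee^{-s\xi_0}=\mathbb Ee^{s\zeta'}e^{-s\zeta}<\infty$ for all $s>0$. But $e^{\xi_0}$ is the mean square of a centered Gaussian vector in $\mathbb R^K$, so this expectation is infinite for $s>K/2$.

**Diverging $K$.** By self-similarity, [1, Theorem 3.1] and the delta method, $\sqrt K\sum_{i\le n}\xi_i^N$ is asymptotically centered normal for each $n$. By Lemma A.1, $\sqrt K\sum_{i>n}|\xi^N_i|$ is at most $B_N$ times a variable of mean $O(2^{-n/2})$. So $\sqrt K\zeta_N$ is asymptotically normal with variance

$$\sum_{i,i'\ge0}\lim K\operatorname{Cov}(V_{J-i},V_{J-i'})<\infty .$$

By Isserlis' formula, every term is non-negative and the term $i=i'=0$ is at least $2$. $\square$

## Appendix D. Proof of Theorem 4.5

If $\omega_j\to0$, then $\sum_{j\le J}\omega_j/K_j\le\sum_{j\le J}\omega_j2^{j-J}\to0$. Lemma A.3 gives consistency.

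By (4), the first two derivatives of $f(j,\cdot)$ are $O(j)$, uniformly near $\Theta_0$. With probability tending to one, the normal equations therefore give

$$(\mathcal I_\omega+o_P(1))\sqrt N(\widehat\Theta_N^\omega-\Theta_0)=\sum_{j\le J}\omega_j\nabla f(j,\widehat\Theta_N^\omega)^\top\sqrt N\,e(j),$$

in the coordinates of Section 4.2. Here $\mathcal I_\omega=\sum_{j\ge1}\omega_j\nabla f(j,\Theta_0)^\top\nabla f(j,\Theta_0)$ is finite, and it is invertible by Lemma A.2.

The sum of the first $n$ terms on the right is asymptotically centered normal, by [1, Theorem 3.1] and the delta method. By Lemma A.1, the remaining terms are bounded by $B_N$ times a variable of mean at most $C\sum_{j>n}j2^{j/2}\omega_j$. Letting $n\to\infty$ finishes the proof. $\square$

## Appendix E. Proofs of Theorem 5.1 and Corollary 5.2

### E.1 Proof of Theorem 5.1

For $P=2$, exponents in $(0,1)$ and positive variances, feasibility is equivalent to

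$$G_{12}^2\,I(h_1)I(h_2)<G_{11}G_{22}\,I\big(\tfrac{h_1+h_2}2\big)^2.$$

The non-strict inequality holds throughout $\mathcal Q$. Fix $x\in\ell^2$ and use the notation of Section B.2.

**Upper bound.** Take a profile for which the inequalities in (7) are strict. Choose the corresponding $W$, the exponents $(h,h+\Delta)$, and

$$G_{11}=g_0,\qquad G_{22}=g_0t^22^{-2J_n\Delta},\qquad G_{12}=\kappa\sqrt{G_{11}G_{22}} .$$

For large $n$ this point is in $\mathcal Q$, and it has $f(J_n-i,\cdot)=\varphi(i)$. Such profiles are $\ell^2$-dense among all profiles, because each term of (6) is continuous in the parameters and the tails are locally uniformly geometric. By (10),

$$\limsup_n\min C_n\le3\|x\|^2+\|d\|^2-\Phi(x).\tag{13}$$

**Lower bound.** Suppose that the minimizers $\Theta_n$ tend to a ghost, so that $h_1^*=h<h_2^*$. Then $M_n^-=0$, while $M_n^0$ and $M_n^+$ are the contributions of the first and second components. For fixed $j$, we have $M_n^+(j)\to0$, so (8) gives $f(j,\Theta^*)=0$.

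At $j=J_n$, (8) gives, for the parameters of $\Theta_n$,

$$W_{a1}^2\,G_{11}2^{2J_n(h_1-h)}\to g_0v_a^2,\qquad a=1,2.$$

Summing over $a$ shows that $G_{11}2^{2J_n(h_1-h)}\to g_0$, and then $|W^*_{a1}|=|v_a|$. Since $M_n^+(J_n)$ is bounded, so is $t_n^2=G_{22}2^{2J_n(h_2-h)}/g_0$. Put $\kappa_n=G_{12}/\sqrt{G_{11}G_{22}}$, or $\kappa_n=0$ if $G_{22}=0$.

Along a subsequence, $(t_n,\kappa_n)$ converges to a pair that satisfies (7) with $\Delta=h_2^*-h$. Then $f(J_n-i,\Theta_n)$ converges to (6), which is finite because $f(\cdot,\Theta_n)$ is bounded. Along this subsequence, (9) gives

$$\liminf_nC_n(\Theta_n)\ge3\|x\|^2+\|d\|^2-\Phi(x).\tag{14}$$

**Conclusion.** If $\Phi(x)<\|d\|^2$, then (14) contradicts $C_n(\Theta_0)\to3\|x\|^2$, so every $x$-limit is regular. If $\Phi(x)>\|d\|^2$, then (13) shows that every $x$-limit is a ghost.

With $\bar\varphi_i=\langle\varphi(i),\mathbf 1\rangle$, we have $\Phi(x)=\sup_\varphi(2\langle x,\bar\varphi\rangle-\|\varphi\|^2)$. So $\Phi$ is convex. It satisfies $0\le\Phi(x)\le3\|x\|^2$, and is therefore continuous. Lemma A.4(c) gives $\mathbb P(\Phi(\xi)=\|d\|^2)=0$.

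For small $\varepsilon$, the two events in the theorem correspond to disjoint open subsets of $\mathcal Q$. Lemma B.3 bounds their lower limiting probabilities and their lower densities from below by $1-p$ and $p$. These numbers sum to one, so they are the limits.

Next, take $\beta=0$ in (6), so that $r_1=0$ and $r_2\ne0$. As $t\to0$,

$$2\langle x,\bar\varphi\rangle-\|\varphi\|^2=6\kappa r_2t\sum_{i\ge0}x_i2^{-i\Delta}+O(t^2).$$

If $x\neq0$, this power series is non-zero for some $\Delta\in(0,1-h)$. Choosing the sign of $\kappa$ gives $\Phi(x)>0$. By convexity, $\Phi$ is then unbounded. Both open sets $\{\Phi<\|d\|^2\}$ and $\{\Phi>\|d\|^2\}$ are thus non-empty, and Lemma A.4(b) gives $0<p<1$.

Finally, $\xi\ne0$ almost surely, so $\Phi(\xi)>0$ almost surely. Its law does not depend on $\sigma_1^0$, whereas $\|d\|\to0$ as $\sigma_1^0\to0$. Hence $p\to1$. $\square$

### E.2 Proof of Corollary 5.2

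The consistency statement and the limit law follow from (5) and Theorems 4.1 and 4.4, since $\widehat h_1=\widehat h_2-\widehat\Delta_1$ and $J\sim\log_2N$. It remains to show that $\mathbf b_\Delta\neq0$ almost everywhere.

Write $\nu=(\Delta,R_1,R_2,\kappa)$, ranging over the connected set $(0,\infty)\times\mathbb R^2\times(-1,1)$. Then

$$\chi_{ab}(j,\nu)=\log\big|1+\kappa(R_a+R_b)2^{-j\Delta}+R_aR_b4^{-j\Delta}\big|.$$

Locally in $\nu$, only finitely many arguments of these logarithms can vanish, and the remaining terms of the series defining $\mathbf b$ converge uniformly in a complex neighborhood. By Cramer's rule, $\mathbf b_\Delta\det\mathcal I$ is locally a quotient of real-analytic functions. It therefore suffices to find one point where it is non-zero.

Take $\kappa=0$ and $R_1=-R_2=R$, with $R>0$ small. Put $z=4^{-\Delta}$ and $s_j=R^2z^j$. The sequences $\partial_\kappa\chi$ and $(\partial_{R_1}+\partial_{R_2})\chi$ are linearly independent, and they are odd under the exchange of the entries $11$ and $22$. The sequences $(\partial_{R_1}-\partial_{R_2})\chi$ and $\partial_\Delta\chi$ are non-zero multiples of $\mathbf a_j$ and $j\mathbf a_j$, where

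$$\mathbf a_j=\Big(\frac{s_j}{1+s_j},\ \frac{-s_j}{1-s_j},\ \frac{s_j}{1+s_j}\Big).$$

These two sequences are even, and so is $\mathbf 1$. Hence $\det\mathcal I\ne0$, and $\mathbf b_\Delta=0$ if and only if

$$\frac{\sum_jj\langle\mathbf a_j,\mathbf 1\rangle}{\sum_j\langle\mathbf a_j,\mathbf 1\rangle}=\frac{\sum_jj|\mathbf a_j|^2}{\sum_j|\mathbf a_j|^2}.$$

As $R\to0$, the two sides tend to $1/(1-z)$ and $1/(1-z^2)$. These differ, so $\mathbf b_\Delta\ne0$ for small $R$. $\square$
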